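# Pointwise Scaling Laws for the Averaging Process: Variance and Limit Distributions on the Integers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the averaging process on $\mathbb Z$, neighbouring sites meet at Poisson times and share their mass equally. When the process starts from a unit mass at the origin, the mean profile is the heat kernel. Aldous and Lanoue (2012) asked for the variance of the mass at a site and for the limit law of its standardized fluctuation. We solve this problem with the method of functional scaling laws, developed by Li et al. for stochastic gradient descent. In **intrinsic time**, the local energy obeys a Volterra equation whose **forgetting kernel** has a subconvolution property, and this property identifies the few families of updates that produce the fluctuation. We obtain an exact transform of the variance, its sharp asymptotics for $|x|=O(t^{7/8})$, and the limit law at every scale of $x$. The limit is (i) Gaussian for $|x|\ll t^{1/4}$; (ii) a non-Gaussian sum of two independent centres of mass for $t^{1/4}\ll|x|\ll t^{3/4}$; (iii) Gaussian again for $t^{3/4}\ll|x|\ll t^{7/8}$; and (iv) given by the stochastic heat equation at scale $t^{7/8}$, beyond which it degenerates.

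## 1 Introduction

The averaging process is a basic model of gossip, consensus, and diffusion in a dynamic random medium. Each edge of a graph carries a rate-one Poisson clock. When a clock rings, the masses at the two endpoints are replaced by their mean. On $\mathbb Z$, starting from a unit mass at the origin, the first-order behaviour is known exactly:

$$\mathbb E X_t(x)=p_t(x),\tag{1}$$

where $p_t$ is the law of the continuous-time simple random walk with total jump rate one.

Among the open problems of their survey, Aldous and Lanoue [2] asked for the second-order behaviour of this process. Much has since been learned about spatial sums and averages of the profile [7, 8, 12, 13]. To our knowledge, both parts of their question have remained open:

- **Size of the fluctuation.** How does $\operatorname{Var}X_t(x)$ behave?
- **Law of the fluctuation.** What is the limit in distribution of
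$$Y_t(x):=\frac{X_t(x)-p_t(x)}{\sqrt{\operatorname{Var}X_t(x)}}\ ?$$

### 1.1 Our Contribution

We answer both questions with an idea from the work of Li, Chen, Huang, Wang and Wu [9] on loss curves of stochastic gradient descent (SGD). They pass to an intrinsic time, in which the learning rate affects only the noise, and express the expected loss through a Volterra equation. They then control its Neumann series by observing that, in a convolution of power-law kernels, one factor must span a fixed fraction of the time.

The averaging process is SGD on the Dirichlet energy, so this scheme is available. We carry it out in space-time, under an exponential tilt, and use it to truncate the random expansion of the process itself. This gives exact constants and limit laws. For $|x|=O(t^{7/8})$ we prove

$$\boxed{\ \frac{\operatorname{Var}X_t(x)}{p_t(x)^2}\ \sim\ \underbrace{\frac{3\sqrt\pi}{16\,t^{3/2}}}_{\text{bulk noise at the peak}}+\underbrace{\frac{x^2}{t^2}}_{\text{first and last updates}}+\underbrace{\Psi\Big(\frac{x^4}{4t^{7/2}}\Big)}_{\text{bulk noise in the tail}}\ }\tag{2}$$

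where

$$\Psi(q)=\sqrt\pi\sum_{m\ge1}\frac{q^m}{\Gamma(\frac{m+1}2)}=\sqrt\pi\,q\,e^{q^2}(1+\operatorname{erf}q).$$

The dominant term in (2) determines the limit law, as Table 1 shows. Three consequences stand out.

- **Typical sites have non-Gaussian fluctuations.** For $x\eqsim\sqrt t$ the limit is $Z+Z'$. Here $Z$ is the final centre of mass of the process and $Z'$ is an independent copy.
- **The origin has its own exponent.** The variance has order $t^{-5/2}$ at a fixed site and order $t^{-2}$ at a typical site.
- **The local limit theorem has a sharp range.** The ratio $X_t(x)/p_t(x)$ tends to $1$ in $L^2$ if and only if $x=o(t^{7/8})$.

**Table 1. The location determines the fluctuation law.** By symmetry we take $x\ge0$.

| Location | $\operatorname{Var}X_t(x)/p_t(x)^2$ | Limit of $Y_t(x)$ |
|---|---|---|
| $x\ll t^{1/4}$ | $\frac{3\sqrt\pi}{16}t^{-3/2}$ | Gaussian |
| $t^{1/4}\ll x\ll t^{3/4}$ | $x^2t^{-2}$ | $Z+Z'$, not Gaussian |
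| $t^{3/4}\ll x\ll t^{7/8}$ | $\frac{\sqrt\pi}{4}x^4t^{-7/2}$ | Gaussian |
| $x\sim ct^{7/8}$ | $\Psi(c^4/4)$ | stochastic heat equation |
| $x\gg t^{7/8}$ | diverges | $0$ |

### 1.2 Related Work

**Fluctuations of the averaging process.** Sau [12] found the order of the mean Dirichlet energy and of the spatially summed variance on the torus, building on arguments of Banerjee and Burdzy [3]. Eide [8] proved concentration and a central limit theorem for the mass distribution on $\mathbb Z^d$. For smooth initial data on the torus, Sau [13] proved Gaussian fluctuations of the profile tested against smooth functions. The Duhamel formula for gradients, the resulting series for their second moments, and the doubling of the noise variance in dimension one already appear in [13]. These results do not identify the variance or the law at one site.

**KPZ behaviour in the tail.** Parekh [10], following a prediction of Hass, showed that certain random walks in dynamic environments converge to the stochastic heat equation at distance $t^{7/8}$. Drillick, Parekh and Sau [7] proved a pathwise limit at this scale for the averaging process, after spatial averaging over windows of width $\sqrt t$. For this model, the critical exponent and the limiting equation are due to them. Our contribution at that scale is convergence at a single site, with its variance. The proof does not use their theorem.

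**Volterra equations and chaos expansions.** The interpretation of averaging as SGD is due to Berthier, Bach and Gaillard [4]. The subconvolution argument that we take from [9] has classical roots in the theory of subexponential distributions [6]. The passage from discrete multilinear forms to Wiener chaos follows the pattern of [1, 5]. Separate contributions from the two ends of a path also occur in Sinai's local limit theorem for weakly disordered polymers [14].

### 1.3 Notation

Edges are labelled by their midpoints in $\mathbb Z'=\mathbb Z+\frac12$. On either lattice, set $\nabla f(y)=f(y+\frac12)-f(y-\frac12)$ and $\Delta=\nabla^2$.

For a space-time point $\zeta=(s,y)$ we write $f(\zeta)=f_s(y)$. Integration $\int d\zeta$ means $\int ds\sum_y$, and $*$ is the corresponding convolution. Kernels vanish for $s\le0$. The centred Gaussian density of variance $u$ is $\phi_u$. The symbol $\|\cdot\|$ denotes an $L^2$ norm, and $\Rightarrow$ denotes convergence in law. The symbols $\lesssim$ and $\eqsim$ hide constant factors, while $a\sim b$ means $a/b\to1$.

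## 2 The Averaging Process as SGD

We allow any **learning rate** $\eta\in(0,1)$. Start from $X_0=\delta_0$. When edge $e$ rings, update

$$X(e\mp\tfrac12)\ \longleftarrow\ X(e\mp\tfrac12)\pm\eta\,\nabla X(e).$$

This is a gradient step on the loss $\frac12(\nabla X(e))^2$. The process of Aldous and Lanoue is the case $\eta=\frac12$.

The state is always a finitely supported probability vector. We use the left-continuous version, which is predictable and agrees almost surely with the usual version at each fixed time. Two constants will recur:

$$\alpha=\sqrt{\eta/2},\qquad \vartheta=\frac{\eta}{1-\eta}.$$

For $\eta=\frac12$ they are $\alpha=\frac12$ and $\vartheta=1$.

## 3 Intrinsic Time and the Volterra Equation

**Intrinsic time.** As in [9], we measure time by accumulated step size. Physical time $\tau$ becomes $t=2\eta\tau$, so nothing changes when $\eta=\frac12$. From now on $X_t$ is indexed by intrinsic time. The rings form a Poisson process $N$ on $(0,\infty)\times\mathbb Z'$ of intensity $1/(2\eta)$. The compensated noise

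$$M(dw)=\sqrt{2\eta}\,\big(N(dw)-dw/(2\eta)\big)$$

has unit variance, and

$$dX_t=\tfrac12\Delta X_t\,dt+\alpha\,\nabla\big(\nabla X_t\,dM_t\big).$$

**Chains.** Fix $z=(t,x)$. A *chain* is a sequence $w_0,\dots,w_n\in(0,t)\times\mathbb Z'$ with strictly increasing times. Its *steps* are

$$\zeta_0=w_0,\qquad \zeta_i=w_i-w_{i-1}\ \ (1\le i\le n),\qquad \zeta_{n+1}=z-w_n.$$

The first and last steps are *outer*, and the others are *inner*. We abbreviate $M(dw_0)\cdots M(dw_n)$ to $dM^{n+1}$. By the Itô isometry, integration over chains preserves $L^2$ norms. Integrals over disjoint sets of chains, including chains of different lengths, are orthogonal.

**Lemma 3.1 (Volterra equation and chain expansion).** *Let $\mathcal E=\mathbb E(\nabla X)^2$, $g_0=(\nabla p)^2$ and $\mathcal K_0=\alpha^2(\Delta p)^2$. Then $\int g_0=1$, $\int\mathcal K_0=\eta$, and*

$$\mathcal E=g_0+\mathcal K_0*\mathcal E,\qquad \operatorname{Var}X=\alpha^2\,g_0*\mathcal E.\tag{3}$$

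*Moreover, in $L^2$,*

$$X(z)=p(z)+\sum_{n\ge0}\alpha^{n+1}\int\nabla p(\zeta_0)\,\Delta p(\zeta_1)\cdots\Delta p(\zeta_n)\,\nabla p(\zeta_{n+1})\,dM^{n+1}.\tag{4}$$

Following [9], we call $\mathcal K_0$ the forgetting kernel.

**Lemma 3.2 (Centre of mass).** *The process $Z_t=\sum_xxX_t(x)$ converges almost surely and in $L^2$ to*

$$Z=-\sum_{n\ge0}\alpha^{n+1}\int\nabla p(\zeta_0)\,\Delta p(\zeta_1)\cdots\Delta p(\zeta_n)\,dM^{n+1},\tag{5}$$

*where the times range over $(0,\infty)$. This variable is centred and has variance $\vartheta/2$. If $\eta=\frac12$, then $\mathbb Ee^{i\pi Z}=0$. In that case, no sum of a nonzero multiple of $Z$ and an independent variable is Gaussian.*

Both lemmas are proved in Appendix A.

## 4 Pointwise Scaling Laws

Throughout, $t\to\infty$ and $x=x(t)\in\mathbb Z$. The variables $Z,Z',G$ are independent, $Z'$ has the law of $Z$, and $G$ is standard Gaussian. Section 4.4 reduces the main argument to three lemmas, and Appendices B and C complete the proofs.

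### 4.1 An Illustrative Setting: The Diffusive Window

**Theorem 4.1 (Fixed and typical sites).** *Let $\eta=\frac12$.*

*(a) If $x$ is fixed, then*
$$\operatorname{Var}X_t(x)\sim\frac{3}{32\sqrt\pi}\,t^{-5/2},\qquad Y_t(x)\Rightarrow G.$$

*(b) If $x/\sqrt t\to v\ne0$, then*
$$\operatorname{Var}X_t(x)\sim\frac{v^2e^{-v^2}}{2\pi}\,t^{-2},\qquad Y_t(x)\Rightarrow Z+Z',$$
*and this limit is not Gaussian.*

The theorem can be read in terms of three sources of noise.

- **First updates.** They shift the whole profile by $Z$.
- **Last updates.** They shift by $Z'$ the point at which the profile is effectively read.
- **Bulk updates.** The remaining updates add many small contributions, whose sum is Gaussian.

The two shifts act through the slope of $p_t$. They dominate at typical sites and become negligible at the peak.

### 4.2 General Results: The Variance

**Theorem 4.2 (Variance law).** *Let $\eta\in(0,1)$ and $C_0<\infty$. Uniformly for $|x|\le C_0t^{7/8}$,*

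$$\frac{\operatorname{Var}X_t(x)}{p_t(x)^2}\sim\frac{3\sqrt\pi\,\vartheta}{16\,t^{3/2}}+\frac{\vartheta x^2}{t^2}+\Psi\Big(\frac{\vartheta x^4}{4t^{7/2}}\Big).\tag{6}$$

*If $|x|/t^{7/8}\to\infty$, the left side tends to infinity.*

For the original process there is also an exact formula.

**Proposition 4.3 (Exact transform).** *Let $\eta=\frac12$, $q>0$ and $|\theta|<\pi$. Put $H=q+1-\cos\theta$ and $S=\sqrt{(q+2)^2-4\cos^2(\theta/2)}$. Then*

$$\int_0^\infty\sum_xe^{-qt+i\theta x}\operatorname{Var}X_t(x)\,dt=\frac{(S-H)^2}{S\,\big((q+2)S-H^2\big)}.$$

### 4.3 General Results: The Limit Law

Let $I_m$ be the iterated Wiener integral against space-time white noise over $\{0<u_1<\dots<u_m<1\}\times\mathbb R^m$. With $(u_0,v_0)=(0,0)$ and $(u_{m+1},v_{m+1})=(1,0)$, define

$$\beta_m=\sqrt{2\pi}\prod_{i=1}^{m+1}\phi_{u_i-u_{i-1}}(v_i-v_{i-1}),\qquad \mathcal U_h=1+\sum_{m\ge1}h^mI_m(\beta_m).$$

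Thus $\mathcal U_h/\sqrt{2\pi}$ is the value at $(1,0)$ of the multiplicative stochastic heat equation with noise strength $h$ and initial datum $\delta_0$.

**Theorem 4.4 (Classification of limit laws).** *Let $\eta\in(0,1)$.*

*(a) Suppose that $x=o(t^{7/8})$ and*
$$\frac{x^2t^{-2}}{\frac{3\sqrt\pi}{16}t^{-3/2}+x^2t^{-2}+\frac{\sqrt\pi}4x^4t^{-7/2}}\longrightarrow r.$$
*Then*
$$Y_t(x)\Rightarrow\sqrt{r/\vartheta}\,(Z+Z')+\sqrt{1-r}\;G.$$

*(b) If $|x|/t^{7/8}\to c\in(0,\infty)$, then, with $h=c^2\sqrt{\vartheta/2}$,*
$$\frac{X_t(x)}{p_t(x)}\Rightarrow\mathcal U_h,\qquad Y_t(x)\Rightarrow\frac{\mathcal U_h-1}{\sqrt{\Psi(h^2/2)}}.$$

*(c) If $|x|/t^{7/8}\to\infty$, then $Y_t(x)\to0$ in $L^1$.*

Every sequence $(t,x)$ with $t\to\infty$ has a subsequence of one of these types. The theorem therefore lists all possible limits.

### 4.4 Key Proof Steps and Core Insights

**Tilting.** By reflection, assume $x\ge0$. Let $W=X(z)/p(z)-1$, and define $\lambda\ge0$ by $\sinh\lambda=x/t$. For $\zeta=(s,y)$ and $j=0,1,2$, set

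$$\bar y=y-\frac{sx}t,\qquad P_j(\zeta)=e^{\lambda y-s(\cosh\lambda-1)}\,\nabla^jp(\zeta).$$

Along a chain, the exponential weights multiply to the weight of $z$, and the displacements $\bar y_i$ sum to zero. Hence (4) becomes

$$W=\frac1{P_0(z)}\sum_{n\ge0}\alpha^{n+1}\int P_1(\zeta_0)P_2(\zeta_1)\cdots P_2(\zeta_n)P_1(\zeta_{n+1})\,dM^{n+1}.\tag{7}$$

Write $W[\mathcal C]$ for the restriction of (7) to a set $\mathcal C$ of chains. With $g=P_1^2$ and $\mathcal K=\alpha^2P_2^2$,

$$\|W[\mathcal C]\|^2=\frac{\alpha^2}{P_0(z)^2}\sum_n\int_{\mathcal C}g(\zeta_0)\,\mathcal K(\zeta_1)\cdots\mathcal K(\zeta_n)\,g(\zeta_{n+1}).\tag{8}$$

**Scales.** In the three lemmas below, $x\le C_0t^{7/8}$ and constants may depend on $\eta$ and $C_0$. Thus $\lambda\to0$ and $\lambda=(1+o(1))x/t$. Put

$$\nu=\lambda\sqrt t,\qquad \kappa=t^{-3/2}+\lambda^4t^{1/2}=t^{-3/2}(1+\nu^4),\qquad \sigma^2=\lambda^2+\kappa.$$

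Note that $\kappa=O(1)$.

**Three families of chains.** Fix an integer $R\ge2$ and let $t>R^2$. A step $(s,y)$ is *short* if $s\le R$ and $|y|\le R$. It is *long* if $s\ge t/R$ and $|\bar y|\le R\sqrt t$. Otherwise it is *stray*.

A chain is *regular* if it has no stray step and no run of more than $R$ consecutive short inner steps. A regular chain is

- *early* if its only long step is the last;
- *late* if its only long step is the first;
- *bulk* if both outer steps are long.

The subconvolution argument shows that all other chains can be discarded.

**Lemma 4.5 (Reduction to three families).**
$$\lim_{R\to\infty}\limsup_{t\to\infty}\ \sigma^{-1}\big\|W-W[\mathrm{early}]-W[\mathrm{late}]-W[\mathrm{bulk}]\big\|=0.$$

Let $Z^{(R)}$ be (5) restricted to $n\le R$ and to short steps $\zeta_0,\dots,\zeta_n$. By the isometry, $Z^{(R)}\to Z$ in $L^2$. Let $Z'^{(R)}$ be the same functional of the clocks reflected by $w\mapsto z-w$.

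**Lemma 4.6 (End terms).** *For fixed $R$, with errors measured in $L^2$,*
$$W[\mathrm{early}]=\lambda Z^{(R)}+o(\sigma),\qquad W[\mathrm{late}]=\lambda Z'^{(R)}+o(\sigma).$$
*For large $t$, the variables $Z^{(R)}$, $Z'^{(R)}$ and $W[\mathrm{bulk}]$ are independent, and the first two have the same law.*

**Lemma 4.7 (Bulk term).** *For fixed $R$, $\|W[\mathrm{bulk}]\|=O(\sqrt\kappa)$. In each case below, $\kappa^{-1/2}W[\mathrm{bulk}]$ converges in law, together with its second moment, to a centred variable $B_R$. Moreover, $B_R\to B$ in $L^2$ as $R\to\infty$.*

1. *If $\nu\to0$, then $B$ is Gaussian with variance $3\sqrt\pi\,\vartheta/16$.*
2. *If $\nu\to\infty$ and $\kappa\to0$, then $B$ is Gaussian with variance $\sqrt\pi\,\vartheta/4$.*
3. *If $\kappa\to c^4>0$, then $B=c^{-2}(\mathcal U_h-1)$ with $h=c^2\sqrt{\vartheta/2}$, and $\operatorname{Var}\mathcal U_h=\Psi(h^2/2)$.*

**Proof of Theorems 4.2 and 4.4 for $x=O(t^{7/8})$.** It suffices to treat sequences along which $\nu$ converges in $[0,\infty]$, $\kappa$ converges, and $\lambda^2/\sigma^2\to l\in[0,1]$. This reduction also gives the uniformity in (6).

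If $\nu$ has a finite positive limit, then $\kappa=o(\lambda^2)$. So $l=1$, the bulk term is negligible, and we set $B=0$. Otherwise one of the cases of Lemma 4.7 applies.

Let $t\to\infty$ with $R$ fixed, and then let $R\to\infty$. The three lemmas give

$$\frac W\sigma\Rightarrow\sqrt l\,(Z+Z')+\sqrt{1-l}\,B,\qquad \frac{\|W\|^2}{\sigma^2}\to l\vartheta+(1-l)\,\mathbb EB^2>0,\tag{9}$$

with $Z,Z',B$ independent. In particular, $\|W\|^2\sim\vartheta\lambda^2+\kappa\,\mathbb EB^2$. Since $\Psi(q)\sim\sqrt\pi\,q$ as $q\to0$, this agrees with (6):

- If $\nu\to0$, then $\kappa\sim t^{-3/2}$ and the third term of (6) is negligible.
- If $\nu$ has a finite positive limit, only the middle term matters.
- If $\nu\to\infty$, then $\kappa\sim x^4t^{-7/2}$ and the first term is negligible.

Finally, $Y_t(x)=W/\|W\|$, so (9) gives parts (a) and (b) of Theorem 4.4. In part (b), $l=0$. ∎

The range $x\gg t^{7/8}$ is treated in Appendix C.4. Theorem 4.1 follows from the cases $r=0$ and $r=1$, the local limit theorem for $p_t$, and Lemma 3.2.

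## 5 Transitions Between the Regimes

We now specialize to $\eta=\frac12$ and describe the boundaries between the rows of Table 1. Let $c\in(0,\infty)$.

**Leaving the peak.** If $|x|\sim ct^{1/4}$, the limit is $\sqrt r\,(Z+Z')+\sqrt{1-r}\,G$ with
$$r=\frac{c^2}{c^2+3\sqrt\pi/16}.$$

**Entering the tail.** If $|x|\sim ct^{3/4}$, the same family of laws appears with
$$r=\frac1{1+\sqrt\pi\,c^2/4}.$$

By Lemma 3.2, these laws are non-Gaussian whenever $r>0$. So, for $x=o(t^{7/8})$, a central limit theorem holds exactly when the middle term of (2) is negligible compared with the sum of the other two.

**Losing concentration.** Theorem 4.2 shows that $\|W\|\to0$ when $x=o(t^{7/8})$. It also shows that $\|W\|$ stays away from zero along any sequence with $|x|\ge ct^{7/8}$. This proves the criterion for the local limit theorem stated in Section 1.1.

## 6 Concluding Remarks

The subconvolution property of the forgetting kernel identifies which updates produce a fluctuation. For the averaging process on $\mathbb Z$, this gives the variance and the limit laws asked for by Aldous and Lanoue.

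Some questions are left open. We have no closed form for the law of $Z$, and we prove that it is non-Gaussian only at $\eta=\frac12$. For $|x|\gg t^{7/8}$ we prove that the relative variance diverges, without finding its growth rate. The higher-dimensional lattices and time-dependent learning rates are also not treated here.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

The support of $X$ grows only when one of its two boundary edges rings. Hence only finitely many rings affect the process before time $t$, and we can differentiate

$$s\mapsto\sum_yp_{t-s}(x-y)X_s(y)$$

pathwise. Since $\partial_sp=\frac12\Delta p$, its drift is $-\frac12\sum_e\nabla p_{t-s}(x-e)\nabla X_s(e)$. A ring at $(s,e)$ adds $\eta\nabla p_{t-s}(x-e)\nabla X_s(e)$. Using $\eta N(dw)-\frac12dw=\alpha M(dw)$, and then applying $\nabla$, we obtain

$$X(z)=p(z)+\alpha\int\nabla p(z-w)\,\nabla X(w)\,M(dw),\tag{10}$$

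$$\nabla X(w')=\nabla p(w')+\alpha\int\Delta p(w'-w)\,\nabla X(w)\,M(dw).\tag{11}$$

Because $|\nabla X|\le1$, the Itô isometry applies and gives (3).

Next,
$$\partial_s\|p_s\|^2=-\|\nabla p_s\|^2,\qquad \partial_s\|\nabla p_s\|^2=-\|\Delta p_s\|^2,$$
and both $\|p_s\|$ and $\|\nabla p_s\|$ tend to zero. Therefore $\int g_0=\|\delta_0\|^2=1$ and $\int\mathcal K_0=\alpha^2\|\nabla\delta_0\|^2=\eta$.

Substitute (11) into (10) $n$ times. The remainder has second moment $\alpha^2\,(g_0*\mathcal K_0^{*n}*\mathcal E)(z)\le\alpha^2\eta^n$, which proves (4). The same argument expands $\nabla X$ and gives $\mathcal E=\sum_{n\ge0}\mathcal K_0^{*n}*g_0$. ∎

### A.2 Proof of Lemma 3.2

A ring at $e$ changes $Z_t$ by $-\eta\nabla X(e)$. Since $\sum_e\nabla X(e)=0$, the compensator vanishes, so

$$Z_t=-\alpha\int_{s<t}\nabla X\,dM.$$

This martingale is bounded in $L^2$, with limiting variance

$$\alpha^2\int\mathcal E=\frac{\alpha^2}{1-\eta}=\frac\vartheta2.$$

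Inserting the expansion of $\nabla X$ gives (5).

Now let $\eta=\frac12$. The first ring adjacent to the origin occurs at the edge $\varepsilon/2$, where $\varepsilon$ is a fair sign. The state just afterwards is $\frac12(\delta_0+\delta_\varepsilon)$, whose centre of mass is $\varepsilon/2$. The two possible states are translates of each other. By the strong Markov property and translation invariance, $Z-\varepsilon/2$ is independent of $\varepsilon$. Hence

$$\mathbb Ee^{i\theta Z}=\cos(\theta/2)\,\mathbb Ee^{i\theta(Z-\varepsilon/2)},$$

which vanishes at $\theta=\pi$. A Gaussian characteristic function has no zeros, so the last assertion follows. ∎

## B Estimates for the Tilted Heat Kernel

For complex $\omega$,

$$\sum_ye^{\omega y}\nabla^jp_s(y)=\big(-2\sinh\tfrac\omega2\big)^je^{s(\cosh\omega-1)}.\tag{12}$$

Fourier inversion gives, for every real $\mu$,

$$e^{\mu y-s(\cosh\mu-1)}\nabla^jp_s(y)=\int_{-\pi}^{\pi}\Big(-2\sinh\frac{\mu+i\theta}2\Big)^j e^{s\cosh\mu\,(\cos\theta-1)+i(s\sinh\mu\sin\theta-\theta y)}\,\frac{d\theta}{2\pi}.\tag{13}$$

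**Lemma B.1.** *Let $0\le\lambda\le1$, $j\in\{0,1,2\}$ and $\ell=\sqrt{1+s}$.*

*(a) We have*
$$|P_j(s,y)|\lesssim\ell^{-1}(\lambda+\ell^{-1})^j\,e^{-|\bar y|/\ell}.$$

*(b) For integer $y$,*
$$e^{-\lambda/2}P_1(s,y+\tfrac12)=-\Big(\sinh\lambda+\frac{\bar y}s\Big)P_0(s,y)+\tfrac12P_2(s,y).\tag{14}$$
*Consequently, for $y\in\mathbb Z'$,*
$$|P_1(s,y)|\lesssim\ell^{-1}\big(\lambda+\ell^{-2}(1+|\bar y|)\big)\,e^{-|\bar y|/\ell}.$$

*(c) Let $t\to\infty$ and $\lambda\to0$, with $R$ fixed. Uniformly in $u=s/t\in[1/R,1]$ and $v=\bar y/\sqrt t$,*
$$t^{(1+j)/2}P_j(s,y)=(\partial_v-\nu)^j\phi_u(v)+o\big((1+\nu)^j\big).$$
*In particular, $P_0(z)\sim(2\pi t)^{-1/2}$.*

*Proof.* (a) For $|\mu|\le2$, the modulus of (13) is at most

$$C\int_{-\pi}^\pi(|\mu|+|\theta|)^je^{-s(1-\cos\theta)}\,d\theta\lesssim\ell^{-1}(|\mu|+\ell^{-1})^j.$$

Choose $\mu=\lambda+\operatorname{sgn}(\bar y)/\ell$. By Taylor's formula,

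$$(\lambda-\mu)y+s(\cosh\mu-\cosh\lambda)\le-|\bar y|/\ell+C.$$

Changing the weight from $\mu$ to $\lambda$ proves the bound.

(b) Differentiating (12) in $\omega$, with $j=0$, gives $yp_s(y)=\frac s2\big(p_s(y-1)-p_s(y+1)\big)$. Thus

$$\nabla p_s(y+\tfrac12)=-\frac ysp_s(y)+\tfrac12\Delta p_s(y),$$

which is (14). For $s\ge1$, the bound follows from (14) and (a). For $s\le1$, it follows from (a) alone.

(c) In (13), take $\mu=\lambda$ and $\theta=q/\sqrt t$. For fixed $q$,

$$-2\sqrt t\,\sinh\frac{\lambda+i\theta}2=-(\nu+iq)(1+o(1)).$$

The exponent is

$$s\cosh\lambda\,(\cos\theta-1)+is\sinh\lambda\,(\sin\theta-\theta)-iqv=-\frac{uq^2}2-iqv+o(1),$$

uniformly in $u$ and $v$. After division by $(1+\nu)^j$, the rescaled integrand is bounded by $C(1+|q|)^je^{-q^2/(5R)}$. Dominated convergence finishes the proof. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 4.5

Set $\gamma=t^{-1/2}+\lambda^2t^{1/2}$. Then

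$$\gamma^2\eqsim t^{1/2}\kappa,\qquad \gamma\lesssim t^{1/4}.$$

All integrals over steps are restricted to $0<s\le t$, and $t$ is large. By Lemma B.1(c), the prefactor in (8) is $O(t)$.

**Step 1: Integrals of the kernels.** Lemma B.1(a) gives

$$\sum_yg\lesssim\ell^{-3}+\lambda^2\ell^{-1},\qquad \sum_y\mathcal K\lesssim\ell^{-5}+\lambda^4\ell^{-1}.\tag{15}$$

Inserting a factor $\bar y^2$ multiplies these bounds by $\ell^2$. Restricting to $|\bar y|\ge a\ell$ multiplies them by $e^{-a}$. Integration in $s$ yields

$$\int g\lesssim1+\gamma,\qquad\int g\,\bar y^2\lesssim t\gamma,\qquad\int\mathcal K\lesssim1,\qquad\int\mathcal K\,\bar y^2\lesssim1+t\kappa.\tag{16}$$

Once $x/t\le\frac12$, every stray step satisfies $R<s<t/R$ or $|\bar y|\ge\ell\sqrt R/3$. Integrating the same bounds over these two regions shows that *the first three estimates in (16) gain a factor $R^{-1/2}$ when restricted to stray steps.*

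**Step 2: Contraction after discounting.** There are constants $A<\infty$ and $\rho\in(0,1)$ such that, for large $t$,

$$\int e^{-As/t}\,\mathcal K\le\rho.\tag{17}$$

Indeed, for fixed $L$, dominated convergence gives

$$\int_{s\le L}\mathcal K\to\int_{s\le L}\mathcal K_0\le\eta.$$

By (15), the discounted integral over $s>L$ is $O(L^{-3/2}+\kappa A^{-1/2})$. Since $\kappa$ is bounded, it suffices to take $L$ and $A$ large.

**Step 3: Subconvolution.** Let $\mathcal C_n$ be the set of chains with $n$ inner steps. Insert the identity $1=e^A\prod_ie^{-As_i/t}$ into (8).

A step of greatest duration has $s_i\ge t/(n+2)$. We bound its kernel pointwise. The other $n+1$ steps determine the chain, and we integrate them freely using (16) and (17).

Suppose first that this step is inner. Lemma B.1(a) gives

$$\mathcal K(\zeta_i)\lesssim(n+2)^3\,t^{-3/2}\kappa.$$

Summing over its position, these chains contribute to (8) at most

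$$C(n+2)^4\rho^{n-1}\,t^{-1/2}\kappa\,(1+\gamma)^2\lesssim(n+2)^4\rho^n\kappa.\tag{18}$$

Suppose next that it is outer. By symmetry we may take it to be $\zeta_{n+1}$. Since $\bar y_{n+1}=-\sum_{i\le n}\bar y_i$, Lemma B.1(b) gives

$$g(\zeta_{n+1})\lesssim(n+2)^4\,t^{-1}\Big(\lambda^2+t^{-2}+t^{-2}\sum_{i=0}^n\bar y_i^2\Big).$$

These chains therefore contribute at most

$$C(n+2)^5\rho^{n-1}\Big[\lambda^2(1+\gamma)+t^{-1}\gamma+t^{-2}(1+\gamma)(1+t\kappa)\Big].\tag{19}$$

The first two terms in the bracket sum to $\lambda^2+t^{-1/2}\gamma^2\lesssim\sigma^2$. The third is $O(t^{-1/4}\kappa)$, because $\kappa\ge t^{-3/2}$. We conclude that

$$\|W[\mathcal C_n]\|^2\le C(n+2)^5\rho^n\sigma^2,\tag{20}$$

with $C$ independent of $n$ and $t$.

**Step 4: Removing irregular chains.** Fix $n$ and let $R\ge n+2$. An irregular chain in $\mathcal C_n$ must have a stray step.

If the step of greatest duration is stray, then $|\bar y|>R\sqrt t$ for that step, so its pointwise bound gains a factor $e^{-R}$. If another step is stray, Step 1 gives a factor $R^{-1/2}$ in (18) and in the first two terms of (19). These terms use only the first three estimates of (16). Hence

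$$\|W[\mathcal C_n\cap\mathrm{irregular}]\|^2\le C_n\big(R^{-1/2}+t^{-1/4}\big)\sigma^2.$$

The bound (20) is summable in $n$, so

$$\lim_{R\to\infty}\limsup_{t\to\infty}\sigma^{-1}\|W[\mathrm{irregular}]\|=0.$$

**Step 5: Removing the other regular chains.** Fix $R$. A regular chain has at most $R$ long steps, so its total number of steps is bounded in terms of $R$. For large $t$, at least one step is long.

If such a chain is not early, late or bulk, it has a short outer step and a long inner step. Bound the kernel of that inner step by $C_Rt^{-3/2}\kappa$. The short outer step integrates to $O_R(1)$. By (16), the total contribution to (8) is at most

$$C_R\,t^{-1/2}\kappa\,(1+\gamma)=o(\kappa).$$

Together with Step 4, this proves the lemma. ∎

### C.2 Proof of Lemma 4.6

For large $t$, the early chains are exactly those with $n\le R$ and $\zeta_0,\dots,\zeta_n$ short. Their endpoint $w_n$ lies in a bounded set. By (14) and Lemma B.1(a) and (c), uniformly on this set,

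$$\frac{P_1(z-w_n)}{P_0(z)}=-\lambda(1+o(1))+O(\lambda^2+t^{-1})=-\lambda+o(\sigma).$$

The last equality uses $\sigma\ge\max(\lambda,t^{-3/4})$. On short steps, $P_j=(1+o(1))\nabla^jp$ uniformly. Comparing (7) with (5) and applying the isometry gives

$$W[\mathrm{early}]=\lambda Z^{(R)}+o(\sigma).$$

The map $w\mapsto z-w$ preserves the law of the clocks on $(0,t)\times\mathbb Z'$. It reverses the order of the steps, preserves the integrand in (7), and exchanges early and late chains. On these chains the integrands are bounded and have bounded support. The iterated integrals are therefore pathwise integrals against products of a finite signed measure, and Fubini's theorem justifies the reversal. This proves the statement for $W[\mathrm{late}]$.

Finally, $Z^{(R)}$, $W[\mathrm{bulk}]$ and $Z'^{(R)}$ depend only on the clocks in the respective time intervals

$$[0,R(R+1)],\qquad[t/R,\ t-t/R],\qquad[t-R(R+1),\ t].$$

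These intervals are disjoint for large $t$. ∎

### C.3 Proof of Lemma 4.7

Fix $R$. The long steps cut a bulk chain into $m\le R-1$ *clusters*, each containing at most $R$ short steps. We first show that the clusters act as white noise.

For a cell $k=(i,e)\in\{1,2,\dots\}\times\mathbb Z'$, define

$$\xi_k=\sum_{n=0}^R\alpha^n\int\mathbf 1\big\{w_0\in(i-1,i]\times\{e\}\big\}\prod_{j=1}^n(\Delta p\,\mathbf 1_{\rm short})(\zeta_j)\,dM^{n+1}.$$

These variables are centred and identically distributed. Each depends only on the clocks within a bounded distance of its cell. Each is bounded by a polynomial in a Poisson count, so all its moments are finite. By the isometry,

$$\mathbb E\,\xi_k\xi_{k'}=V_R\,\mathbf 1_{k=k'},\qquad V_R=\sum_{n=0}^R\Big(\int_{\rm short}\mathcal K_0\Big)^n.$$

As $R\to\infty$,

$$\alpha^2V_R\uparrow\frac{\alpha^2}{1-\eta}=\frac\vartheta2.\tag{21}$$

Write $\tilde k=\big(i/t,\ (e-ix/t)/\sqrt t\big)$, and set

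$$Q_m(F)=t^{-3m/4}\sum_{k_1,\dots,k_m}F(\tilde k_1,\dots,\tilde k_m)\,\xi_{k_1}\cdots\xi_{k_m}.$$

**Lemma C.1 (Cluster limit theorem).** *Let $F$ be bounded and almost everywhere continuous, with compact support in $\{0<u_1<\dots<u_m<1\}\times\mathbb R^m$. Then*

$$\|Q_m(F)\|\to V_R^{m/2}\|F\|,\qquad Q_m(F)\Rightarrow V_R^{m/2}I_m(F).$$

*The convergence in law holds jointly for finitely many pairs $(m,F)$.*

*Proof.* On the support of $F$, consecutive cells are separated by times of order $t$. The product $\xi_{k_1}\cdots\xi_{k_m}$ is thus an integral over chains made of $m$ clusters starting in the given cells. Different tuples give disjoint sets of chains. These products are therefore orthogonal, each with squared norm $V_R^m$. The points $\tilde k$ form a lattice with cell area $t^{-3/2}$ and vanishing mesh, so convergence of the norms is convergence of Riemann sums.

For $m=1$ we use the following bound from Stein's method [11, Section 3.2]. Let $U_1,\dots,U_n$ be centred with finite fourth moments, and let their sum have variance $b^2>0$. Suppose that each $U_i$ is independent of the family of variables outside a neighbourhood of $i$ of size at most $D$. Then the Wasserstein distance from $b^{-1}\sum U_i$ to $G$ is at most

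$$D^2b^{-3}\sum\mathbb E|U_i|^3+3D^{3/2}b^{-2}\Big(\sum\mathbb EU_i^4\Big)^{1/2}.$$

Here $D$ is bounded, and there are $O(t^{3/2})$ summands, each with $L^4$ norm $O(t^{-3/4})$. The bound is $O(t^{-3/4})$ when $\|F\|>0$, and the case $\|F\|=0$ follows from convergence of the norms. Linearity and the Cramér–Wold device give joint convergence for $m=1$.

Now let $F$ be a product of indicators of $m$ closed rectangles with disjoint, increasing time intervals. Then $Q_m(F)$ and $I_m(F)$ both factor into first-order terms, so joint convergence holds for such functions. Their linear span is dense in $L^2$ of the simplex. Applying convergence of the norms to the approximation error gives the general case. ∎

**Replacing the long steps.** Let $W_m$ be the part of $W[\mathrm{bulk}]$ with $m$ clusters. Suppose the clusters start in cells $k_1,\dots,k_m$, and write $\tilde k_i=(u_i,v_i)$. As before, $(u_0,v_0)=(0,0)$ and $(u_{m+1},v_{m+1})=(1,0)$.

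The rescaled $i$-th long step differs from $(u_i-u_{i-1},\,v_i-v_{i-1})$ by $O_R(t^{-1/2})$. Define the compact polytope

$$D_R^m=\big\{u_i-u_{i-1}\ge1/R,\ \ |v_i-v_{i-1}|\le R\quad(1\le i\le m+1)\big\}.$$

Outside an $O_R(t^{-1/2})$-neighbourhood of its boundary, a choice of clusters forms a bulk chain exactly when its tuple of cells lies in $D_R^m$. That neighbourhood contains $o(t^{3m/2})$ tuples.

Let $j_1=j_{m+1}=1$ and $j_i=2$ for the other indices. By Lemma B.1(c), the product of the long-step kernels, divided by $P_0(z)$, equals

$$t^{-3m/2}\Big[F_{m,\nu}+o\big((1+\nu)^{2m}\big)\Big],\qquad F_{m,\nu}=\sqrt{2\pi}\prod_{i=1}^{m+1}\big[(\partial-\nu)^{j_i}\phi_{u_i-u_{i-1}}\big](v_i-v_{i-1}).$$

On short steps, $P_2=(1+o(1))\Delta p$. We also have $t^{-3/2}(1+\nu)^4\eqsim\kappa$. Applying the isometry to these errors and to the boundary tuples gives, in $L^2$,

$$W_m=\alpha^mt^{-3m/4}\,Q_m\big(F_{m,\nu}\mathbf 1_{D_R^m}\big)+o(\kappa^{m/2}),\qquad\|W_m\|=O(\kappa^{m/2}).\tag{22}$$

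Since $\kappa$ is bounded, $\|W[\mathrm{bulk}]\|=O(\sqrt\kappa)$. If $\kappa\to0$, only $m=1$ contributes at this order.

**Computing the norms.** The function $F_{m,\nu}$ is a polynomial in $\nu$ of degree $2m$. Its coefficients are smooth on $D_R^m$, and its leading coefficient is $\beta_m$. Also,

$$F_{1,0}(u,v)=-\frac{v^2}{u(1-u)}\,\beta_1(u,v),\qquad\beta_1(u,v)=\phi_{u(1-u)}(v).$$

Use $\phi_u^2=(4\pi u)^{-1/2}\phi_{u/2}$, the semigroup property, and the Dirichlet integral to obtain

$$\|\beta_m\|^2=2\pi\,\phi_{1/2}(0)\,(4\pi)^{-\frac{m+1}2}\,\frac{\pi^{\frac{m+1}2}}{\Gamma(\frac{m+1}2)}=\frac{\sqrt\pi}{2^m\,\Gamma(\frac{m+1}2)}.\tag{23}$$

For fixed $u$, the density proportional to $\beta_1^2$ is Gaussian with variance $u(1-u)/2$. Its fourth moment gives

$$\|F_{1,0}\|^2=\tfrac34\|\beta_1\|^2=\frac{3\sqrt\pi}8.$$

**The three cases.** We apply Lemma C.1 to (22). The $W_m$ are orthogonal, so second moments converge in each case.

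1. If $\nu\to0$, then $t^{-3/4}\sim\sqrt\kappa$ and
$$B_R=\alpha\sqrt{V_R}\;I_1\big(F_{1,0}\mathbf 1_{D_R^1}\big).$$
By (21), this converges in $L^2$ to a Gaussian variable of variance $\frac\vartheta2\cdot\frac{3\sqrt\pi}8$.

2. If $\nu\to\infty$ and $\kappa\to0$, then $t^{-3/4}\nu^2\sim\sqrt\kappa$ and
$$B_R=\alpha\sqrt{V_R}\;I_1\big(\beta_1\mathbf 1_{D_R^1}\big).$$
This converges in $L^2$ to a Gaussian variable of variance $\frac\vartheta2\cdot\frac{\sqrt\pi}2$.

3. If $\kappa\to c^4>0$, then $t^{-3/4}\nu^2\to c^2$ and
$$c^2B_R=\sum_{m=1}^{R-1}\big(c^2\alpha\sqrt{V_R}\big)^mI_m\big(\beta_m\mathbf 1_{D_R^m}\big).$$
By (23), $\sum_mh^{2m}\|\beta_m\|^2=\Psi(h^2/2)<\infty$. Together with (21), dominated convergence gives $c^2B_R\to\mathcal U_h-1$ in $L^2$. ∎

### C.4 Beyond the Critical Scale

We prove the last assertion of Theorem 4.2 and part (c) of Theorem 4.4. Assume $x/t^{7/8}\to\infty$, with no upper bound on $x$. Put

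$$T=t\cosh\lambda,\qquad a=2\sinh(\lambda/2).$$

In (13), take $\mu=\lambda$, $s=ut$, $\theta=q/\sqrt T$ and $v=\bar y/\sqrt T$. The exponent becomes

$$uT\big[\cos\theta-1+i\tanh\lambda\,(\sin\theta-\theta)\big]-iqv.$$

Moreover,

$$2\sinh\frac{\lambda+i\theta}2=a\Big[\cos\frac\theta2+i\coth\frac\lambda2\,\sin\frac\theta2\Big],\qquad\frac{\coth(\lambda/2)}{\sqrt T}\to0.$$

Dominated convergence, as in Lemma B.1(c), gives

$$\sqrt T\,P_0(z)\to\phi_1(0),\qquad\frac{\sqrt T}a\,P_1(s,y)=-\phi_u(v)+o(1),$$

uniformly for $u\in[\frac13,\frac23]$ and $|v|\le1$.

Keep in (8) only the one-point chains in this region, whose measure is of order $t\sqrt T$. Both steps of such a chain satisfy the preceding estimate. Hence

$$\|W\|^2\gtrsim T\cdot t\sqrt T\cdot\frac{a^4}{T^2}=\frac{a^4\sqrt t}{\sqrt{\cosh\lambda}}\gtrsim\min(\lambda,1)^4\sqrt t\longrightarrow\infty.$$

Since $W+1$ is nonnegative with mean one, $\mathbb E|W|\le2$. Therefore $\mathbb E|Y_t(x)|\le2/\|W\|\to0$. ∎

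### C.5 Proof of Proposition 4.3

Write $\widehat f=\int e^{-qs+i\theta y}f(s,y)\,d\zeta$. Put $c=\cos(\theta/2)$ and $L(\varphi)=q+2-2c\cos\varphi$.

The Fourier transform of a square is a convolution. Applying (12) at $\omega=i(\theta/2\pm\varphi)$ and integrating in time gives

$$\widehat{(\nabla^jp)^2}=\int_{-\pi}^\pi\frac{(2c-2\cos\varphi)^j}{L(\varphi)}\,\frac{d\varphi}{2\pi}=c^{-j}\int_{-\pi}^\pi\frac{(L-H)^j}{L}\,\frac{d\varphi}{2\pi}.$$

The averages of $L$ and $1/L$ over $\varphi$ are $q+2$ and $1/S$. Using $4c^2=2(q+2)-2H$ and $\alpha=\frac12$, we find

$$\widehat{g_0}=\frac{1-H/S}{c},\qquad1-\widehat{\mathcal K_0}=\frac{q+2-H^2/S}{4c^2}.$$

By (3), the transform of the variance is

$$\frac{\widehat{g_0}^{\,2}}{4\,(1-\widehat{\mathcal K_0})}=\frac{(S-H)^2}{S\,\big((q+2)S-H^2\big)}.\qquad∎$$
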